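# A Bernstein–von Mises theorem for the unidentified coefficients in binary regression with a Dirichlet process link

Claude

*Autonomous unpublished manuscript*

We consider the binary regression model $P(Y=1\mid x)=F(\alpha+\beta x)$ with one bounded covariate, a Dirichlet process prior of fixed total mass on the link $F$, and an independent prior on $(\alpha,\beta)$ with $\beta>0$. The coefficients are not identifiable, and their posterior has been expected to remain diffuse. We show that it concentrates at a point and is asymptotically normal, with spread of order $(\log n/n)^{1/6}$. We assume a smooth response curve with positive slope and values in $(0,1)$, a smooth positive design density, a smooth base density with negative second log-derivative, and a prior density that is continuous and positive at the limit. The limit is explicit and depends on the design. It can be wrong even when the prior is centred at the true probit or logit link. The proof shows that the posterior number of latent clusters has mean of order $(n/\log n)^{1/3}$ and variance of smaller order.

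*Keywords:* Bernstein–von Mises theorem; bioassay; Dirichlet process; identifiability; inconsistency; number of clusters; total positivity

## 1. Introduction

This paper determines what the posterior distribution says about regression coefficients when an unknown link function is given a Dirichlet process prior. The observations $Y_1,\dots,Y_n$ are independent binary responses at doses $x_1,\dots,x_n\in(0,1]$, modelled by

$$P(Y_i=1)=H(x_i),\qquad H(x)=F(\alpha+\beta x). \tag{1.1}$$

The link $F$ is a Dirichlet process (Ferguson 1973) with base measure $MG$, where $M>0$ is fixed and $G$ is a prior guess such as the probit or logit link. Independently, $\theta=(\alpha,\beta)$ has a prior $\mu$ on $\mathbb R\times(0,\infty)$. Dirichlet priors for such data go back to Ramsey (1972) and Antoniak (1974); see also Gelfand and Kuo (1991).

The likelihood depends only on $H$, so $\theta$ is not identifiable. In finite-dimensional models, the posterior of an unidentified parameter typically approaches its conditional prior given the identified part (Poirier 1998; Moon and Schorfheide 2012). Amewou-Atisso *et al.* (2003, Section 7) proved posterior consistency of $H^{-1}(1/2)$ in (1.1). They observed that consistency cannot be expected for $\theta$, and predicted that the failure would be visible as a flat posterior.

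We show that in large samples the posterior gives no such warning. Let $H_0$ be the true response curve and $w$ the design density, and put

$$r(x)=\left\{\frac{w(x)H_0'(x)^2}{4H_0(x)(1-H_0(x))}\right\}^{1/3},\qquad \rho=\frac{r}{\int_0^1r},\qquad k_n=\Big(\frac n{\log n}\Big)^{1/3}\int_0^1r. \tag{1.2}$$

Under the assumptions of Section 2, the posterior of $\theta$ is asymptotically normal with covariance of order $1/k_n$. It concentrates at the point for which $\beta G'(\alpha+\beta x)$ is the best Kullback–Leibler approximation to $\rho(x)$. Whatever $H_0$ is, the choice of design can make $\rho$ any positive Hölder density.

The earlier work closest to ours is of three kinds. Newton *et al.* (1996) restore identifiability by constraining the link, and Mouchart *et al.* (1998) study Bayesian identification in semi-parametric binary response models. Ghosal and van der Vaart (2007) obtain the contraction rate $(\log n/n)^{1/3}$ for the curve $H$, and Coram and Lalley (2006) analyse marginal likelihoods of step-function priors in binary regression. Finally, the distinct values in a Dirichlet sample behave as a sample from the base distribution (Korwar and Hollander 1973; Antoniak 1974). This fact underlies the inconsistency example of Diaconis and Freedman (1986), and it is also our starting point. Here those values are latent, and the problem is to find how the posterior arranges them. We know of no earlier limit theorem for the posterior of $\theta$ in (1.1).

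There turn out to be about $k_n$ distinct values, spread with density $\rho$. The cube root in (1.2) arises for the same reason as in optimal quantization (Panter and Dite 1951). Normality needs more than this law of large numbers, because fluctuations of Poisson size in these values would alter the curvature of the marginal likelihood. The main step is to prove that the fluctuations are smaller.

Section 2 states the results and reduces them to the posterior mean and variance of sums over the latent values. Section 3 gives uniform bounds for $H$. Section 4 studies the jumps of $H$ and finds the mean. Section 5 proves a variance inequality for chains with an approximately totally positive kernel, and Section 6 applies it. Section 7 treats priors without compact support, and Section 8 treats random doses. Facts about the Dirichlet process are collected in the Appendix. We do not treat several covariates or a prior on $M$.

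## 2. Limit of the posterior

The doses are non-random and may depend on $n$. Let $P_0$ be the law of the data when $P(Y_i=1)=H_0(x_i)$. Convergence in probability refers to $P_0$.

**Assumption A.** *There are a positive Hölder continuous density $w$ on $[0,1]$ and $\gamma>0$ such that, uniformly over intervals $I\subset[0,1]$,*
$$\#\{i:x_i\in I\}=n\int_Iw+O(n^{2/3-\gamma}).$$

**Assumption B.** *On $[0,1]$ we have $0<H_0<1$, and $H_0'$ is positive and Hölder continuous.*

**Assumption C.** *$G$ has a positive, twice continuously differentiable density $g$ with $(\log g)''<0$.*

Define
$$\Psi(\theta)=\int_0^1\log\{\beta g(\alpha+\beta x)\}\,\rho(x)\,dx.$$
By Assumption C, the Hessian of $\Psi$ is negative definite, and $\log g(u)\le C-c|u|$ for some $C,c>0$. Hence $\Psi\to-\infty$ as $\theta$ leaves compact subsets of $\mathbb R\times(0,\infty)$, and $\Psi$ has a unique maximizer $\theta^*=(\alpha^*,\beta^*)$. Put $V=-\nabla^2\Psi(\theta^*)$.

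Let $Z_n(\theta)$ be the likelihood with $F$ integrated out. The posterior of $\theta$ is proportional to $Z_n(\theta)\mu(d\theta)$.

**Theorem 2.1.** *Under Assumptions A–C, the following limits hold in probability.*

(i) *Uniformly on compact subsets of $\mathbb R\times(0,\infty)$,*
$$k_n^{-1}\log\{Z_n(\theta)/Z_n(\theta^*)\}\to\Psi(\theta)-\Psi(\theta^*).$$

(ii) *If $\theta^*$ is in the support of $\mu$, the posterior probability of each neighbourhood of $\theta^*$ tends to one.*

(iii) *If $\mu$ has a density near $\theta^*$ that is continuous and positive at $\theta^*$, there are statistics $\hat\theta_n\to\theta^*$ such that*
$$\big\|\Pi(\theta\in\cdot\mid Y_1,\dots,Y_n)-N\big(\hat\theta_n,(k_nV)^{-1}\big)\big\|_{TV}\to0.$$

**Corollary 2.1.** *Let $G$ be the standard normal or logistic distribution function, and let $H_0(x)=G(\alpha_0+\beta_0x)$ with $0<\beta_0\le2$. For every design satisfying Assumption A and every $\mu$ of full support, the posterior of $\beta$ concentrates at a point $\beta^*>\beta_0$.*

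**Proof.** In the normal case $1/\beta^*$ is the standard deviation of $\rho$, which is less than $1/2$. In the logistic case $\nabla\Psi(\theta^*)=0$ gives
$$1/\beta^*=\int_0^1(x-\tfrac12)\{2G(\alpha^*+\beta^*x)-1\}\rho(x)\,dx<\tfrac12.\qquad\square$$

**Remark 2.1.** For the probit link, $-\alpha^*/\beta^*$ is the mean of $\rho$. With a uniform design and a probit truth, $\beta^*\to\sqrt{12}$ as $\beta_0\downarrow0$. Thus an arbitrarily weak dose effect leads to posterior certainty that the slope is large.

**Remark 2.2.** Since $k_n$ grows slowly, the posterior may still look diffuse in moderate samples. We do not assert that $\hat\theta_n$ can be replaced by $\theta^*$ in (iii).

Introduce latent tolerances $\xi_1,\dots,\xi_n$, independent with distribution $H$ given $H$, and set $Y_i=1\{\xi_i\le x_i\}$. Call their distinct values $\xi_j^*$ *clusters*, and write $N(\psi)=\sum_j\psi(\xi_j^*)$. Let $\Pi_\theta$ be the law of $(H,\xi_1,\dots,\xi_n)$ given $\theta$ and the data. Its mean and variance are denoted by $E_\theta$ and $\operatorname{var}_\theta$.

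**Theorem 2.2.** *Suppose that Assumptions A–C hold. Uniformly over $\theta$ in a compact subset of $\mathbb R\times(0,\infty)$, and over measurable $\psi:\mathbb R\to[-1,1]$ that are $1$-Lipschitz on $(0,1]$,*

(i) $E_\theta N(\psi)=k_n\{\int_0^1\psi\rho+o_P(1)\}$;

(ii) $\operatorname{var}_\theta N(\psi)=O_P\{k_n(\log n)^{-1/10}\}$.

This is proved in Sections 3–6. Together with the tightness result of Section 7, it implies the first theorem.

**Proof of Theorem 2.1.** Given $\theta$, the ties among the $\xi_i$ define a partition whose prior law does not depend on $\theta$. Given the partition, the clusters are independent with distribution function $G(\alpha+\beta\,\cdot)$ (Antoniak 1974).

Collapse each of $(-\infty,0]$ and $(1,\infty)$ to a point; this does not affect the responses. A cluster then has density $g_\theta$, equal to $\beta g(\alpha+\beta t)$ on $(0,1]$, and to $G(\alpha)$ and $1-G(\alpha+\beta)$ at the two added points. Thus $Z_n(\theta)$ is the integral of $\prod_jg_\theta(\xi_j^*)$ against a finite measure free of $\theta$. Differentiation gives
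$$\nabla\log Z_n=E_\theta N(\nabla\log g_\theta),$$
$$\nabla^2\log Z_n=E_\theta N(\nabla^2\log g_\theta)+\operatorname{var}_\theta N(\nabla\log g_\theta).$$

Let $\Theta$ be compact and convex, with $\theta^*$ in its interior. For $\theta\in\Theta$, the first derivatives of $\log g_\theta$ are uniformly bounded and uniformly Lipschitz in $t\in(0,1]$. The second derivatives are uniformly bounded and equicontinuous. Theorem 2.2(i) extends to such families by approximation. Therefore the gradient and Hessian of $k_n^{-1}\log Z_n$ converge to those of $\Psi$, uniformly on $\Theta$ in probability. This proves (i).

By Proposition 7.1, we may choose $\Theta$ to have posterior probability tending to one. Part (ii) then follows from (i) and the uniqueness of $\theta^*$.

With probability tending to one, $k_n^{-1}\log Z_n$ is strongly concave on $\Theta$, with a fixed modulus, and has an interior maximizer $\hat\theta_n\to\theta^*$. Consequently
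$$Z_n(\hat\theta_n+h/\sqrt{k_n})/Z_n(\hat\theta_n)\to e^{-h^{\mathsf T}Vh/2}$$
locally uniformly in $h$, and the ratio is at most $e^{-c|h|^2}$ while its argument lies in $\Theta$. By (ii) we may restrict to a neighbourhood of $\theta^*$ on which the prior density is bounded. Dominated convergence gives (iii). □

## 3. Uniform bounds for the response curve

Fix a compact $\Theta\subset\mathbb R\times(0,\infty)$. Positive constants $c,C$ may change from line to line. All estimates hold for large $n$, uniformly in $\theta\in\Theta$.

Transform the dose axis by an increasing diffeomorphism of $\mathbb R$ that agrees with $H_0$ on $[0,1]$. The doses now lie in $(p_0,p_1]$, where $0<p_0<p_1<1$, and $H_0(x)=x$ there. Assumption A holds for the transformed density, again denoted by $w$. We take $\gamma\le1/3$ small enough to be a Hölder exponent of $w$.

The transformed base measure $A_\theta$ has total mass $M$. Its density on $(p_0,p_1]$ lies between $c$ and $C$, and each tail has mass at least $c$. Put
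$$\Lambda=\log n,\qquad\delta=(\Lambda/n)^{1/3},\qquad\sigma(x)=\delta\{4x(1-x)/w(x)\}^{1/3}.$$
The measure $k_n\rho(x)\,dx$ is transformed into $dx/\sigma(x)$.

Let $K=\lceil k_n\rceil$. Divide $(p_0,p_1]$ into *cells* $I_j=(z_{j-1},z_j]$, $1\le j\le K$, of equal $dx/\sigma$-measure. Each has length of order $\delta$ and contains of order $n\delta$ doses. Set $z_{-1}=-\infty$ and $z_{K+1}=\infty$, which defines $I_0$ and $I_{K+1}$.

Write $\zeta_i=(Y_i-x_i)/\{x_i(1-x_i)\}$ and $d_i=H(x_i)-x_i$. The log-likelihood ratio of $H$ to $H_0$ from the doses in an interval $J$ is exactly
$$\ell_J=\sum_{x_i\in J}\log(1+d_i\zeta_i).$$
We measure the noise in a cell by
$$\omega_j=\frac\delta\Lambda\max_{I\subset I_j}\Big|\sum_{x_i\in I}\zeta_i\Big|,$$
where $I$ ranges over intervals. The $\omega_j$ are independent. The maximal form of Hoeffding's (1963) inequality gives
$$P_0(\omega_j>x)\le2e^{-c\Lambda x^2}. \tag{3.1}$$

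Let $\mathcal E_n$ be the event that $\sum_j\omega_j\le K\Lambda^{-2/5}$ and that, for every interval $I$,
$$\Big|\sum_{x_i\in I}\zeta_i\Big|+\Big|\sum_{x_i\in I}(\zeta_i^2-E_0\zeta_i^2)\Big|\le C\big(\Lambda\,\#\{i:x_i\in I\}\big)^{1/2}. \tag{3.2}$$
By (3.1), Markov's inequality and Hoeffding's inequality, $P_0(\mathcal E_n)\to1$. **From now on the data lie in $\mathcal E_n$.** In particular, $\omega_j\le C$.

We repeatedly use summation by parts: for a signed measure $\nu$,
$$\Big|\int_Jf\,d\nu\Big|\le\big(\sup_J|f|+\operatorname{variation}_J f\big)\sup_{I\subset J}|\nu(I)|. \tag{3.3}$$

Given $\theta$, the process $H$ is Markov under both the prior and the posterior. Under the prior, given $H$ outside $J=(p,p']$ and at $p'$, its normalized restriction to $J$ is Dirichlet with base measure $A_\theta|_J$. Let $Z_J(\mathcal A)$ be the integral of $e^{\ell_J}1_{\mathcal A}$ under this conditional law, and let $Z_J$ be the integral of $e^{\ell_J}$. The corresponding conditional posterior probability of $\mathcal A$ is $Z_J(\mathcal A)/Z_J$.

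Put $e_j=(H(z_j)-z_j)/\delta$ for $0\le j\le K$, and $e_{-1}=e_{K+1}=0$.

**Lemma 3.1.** *Let $J=(z_a,z_b]$. Let $\iota=1$ if $a=-1$ or $b=K+1$, and $\iota=0$ otherwise. Suppose that $|e_a|,|e_b|\le D$ for a fixed $D\ge1$. Then, with constants independent of $D$,*
$$\ell_J\le C\Lambda(b-a+D+\iota\Lambda)-c\Lambda\sum_{a\vee0<j<b\wedge K}e_j^2, \tag{3.4}$$
$$Z_J\ge\exp\{-C\Lambda(b-a+D^3)\}. \tag{3.5}$$

**Proof.** We have $\log(1+d_i\zeta_i)\le d_i\zeta_i-2c_1d_i^2$ for some $c_1>0$. Monotonicity of $H$ and (3.3) give
$$\Big|\sum_{I_j}d_i\zeta_i\Big|\le C\Lambda(1+|e_{j-1}|+|e_j|),\qquad\sum_{I_j}d_i^2\ge c\Lambda\{(e_{j-1}-C)_+^2+(-e_j-C)_+^2\}. \tag{3.6}$$
When $\iota=0$, sum over cells and absorb the linear terms at inner grid points into the quadratic terms. This proves (3.4).

When $\iota=1$, the same argument applies once we show that $\sum(d_i\zeta_i-c_1d_i^2)\le C\Lambda^2$ on the first and last cells. On the first cell, replace $d_i$ by $f_i=H(x_i)-p_0$, which is monotone in the dose. This bounds the sum by $C\Lambda+\sum(f_i\zeta_i-cf_i^2)$. The terms with $f_i>0$ contribute
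$$\int_0^1\sum_{f_i>y}(\zeta_i-2cy)\,dy\le\int_0^1C\min(n,\Lambda/y)\,dy\le C\Lambda^2,$$
by (3.2). The negative terms and the last cell are handled in the same way.

For (3.5), take as target value at $z_j$ the projection of $z_j$ onto $[H(z_a),H(z_b)]$. Apply Lemma A.1(b) with the sets $I_{a+1},\dots,I_b$ and $\varepsilon=1/n$. With conditional prior probability at least $e^{-C\Lambda(b-a)}$, every $H(z_j)$ is within $\delta$ of its target.

The projection changes at most $CD$ targets, each by at most $D\delta$. On this event, therefore, $\sum_{j=a}^b(1+e_j^2)\le C(b-a+D^3)$. Now use (3.6) and $\log(1+y)\ge y-y^2$ for small $y$. □

Let $j_0=\lceil\Lambda\rceil$ and $\mathcal I=(z_{j_0},z_{K-j_0}]$. Call an atom of $H$ *heavy* if its mass exceeds $n^{-5}$.

**Proposition 3.1.** *With $\Pi_\theta$-probability at least $1-n^{-12}$, we have $|H(x)-x|\le C\delta$ on the closure of $\mathcal I$, and each cell of $\mathcal I$ and each component of $\mathcal I^c$ contains at most $\Lambda^3$ heavy atoms.*

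**Proof.** Call $j$ bad if $|e_j|>D$. By Lemma 3.1, the probability that $a,b$ are not bad while all indices between them are bad is at most
$$\exp[-\Lambda\{cD^2(b-a-3)-C(b-a+D^3+\iota\Lambda)\}].$$
For a large fixed $D$, this is at most $n^{-14}$ whenever $b-a\ge\max(D^3,\iota\Lambda)$. Outside the union of these events, every bad index in $[j_0,K-j_0]$ lies between two indices in $[0,K]$ that are not bad and are less than $D^3$ apart. Monotonicity gives the uniform bound.

On each interval in the second assertion, Lemma 3.1 gives $e^{\ell_J}/Z_J\le e^{C\Lambda^2}$ when the endpoint values satisfy this bound. By Lemma A.1(a), the conditional prior probability of more than $\Lambda^3$ heavy atoms is at most $e^{-\Lambda^3}$. A union bound finishes the proof. □

Let $X(\psi)$ be the sum of $\psi$ over the locations of the heavy atoms. For $|\psi|\le1$, we have $|X(\psi)|\le n^5$, and Lemma A.2 gives
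$$E_\theta\{N(\psi)-X(\psi)\}^2\le C\Lambda^2. \tag{3.7}$$
It is therefore enough to prove Theorem 2.2 for $X(\psi)$.

## 4. Sizes of the jumps

A *window* is an interval $J=(p,p+Ts]\subset\mathcal I$ with $1\le T\le n^{\gamma/20}$ and $s/\sigma(p)=1+O(n^{-\gamma/4})$. A union of $T\le n^{\gamma/20}$ consecutive cells of $\mathcal I$ is a window, with $s$ their average length. On $[0,T]$ define
$$h(t)=\frac{H(p+st)-p}s,\qquad e(t)=h(t)-t,\qquad S(t)=\frac s{4\Lambda}\sum_{p<x_i\le p+st}\zeta_i.$$
Write $u=e(0)$ and $v=e(T)$. Let $\Omega$ be the sum of the $\omega_j$ over cells meeting $J$. Fix $D\ge1$ so that the event in Proposition 3.1 implies $\sup|e|\le D$ in every window.

**Lemma 4.1.** *Uniformly over windows and over $H$ with $|u|,|v|\le D$,*
$$\ell_J=4\Lambda\int_0^Te\,dS-2\Lambda\int_0^Te^2\,dt+o(1),\qquad\Big|\int_0^Te\,dS\Big|\le C(1+\sup|e|)\Omega.$$

**Proof.** The supremum and variation of $e$ are $O(T)$. Expand the logarithms. The linear term is $4\Lambda\int e\,dS$, and the cubic remainder is $O(T^4\Lambda\delta)$.

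In the quadratic term, replace $\zeta_i^2$ by its mean $1/\{x_i(1-x_i)\}$. Then replace the sum by an integral against $nw$, and freeze the coefficients at $p$. By (3.2), (3.3) and Assumption A, the errors are respectively
$$O(T^{5/2}\Lambda\delta),\qquad O(T^2\Lambda n^{-\gamma}),\qquad O(T^3\Lambda n^{-\gamma/4}).$$
All are $o(1)$, and $nw(p)\sigma(p)^3/\{2p(1-p)\}=2\Lambda$. The last assertion follows from (3.3) on each cell. □

A *staircase* consists of heights $u=y_0<\dots<y_k=T+v$ and jump positions $0\le t_1\le\dots\le t_k\le T$. Put $\Delta_j=y_j-y_{j-1}$ and $\bar y_j=(y_{j-1}+y_j)/2$. Integrating $e^2$ over each step and regrouping by jumps gives
$$\int_0^Te^2=\frac{u^3-v^3}3+\sum_j\Big\{\frac{\Delta_j^3}{12}+\Delta_j(t_j-\bar y_j)^2\Big\}. \tag{4.1}$$
Consequently
$$k-1+6\int_0^Te^2=\Gamma+Q, \tag{4.2}$$
where
$$\Gamma=\tfrac32(T+v-u)+2(u^3-v^3)-1,$$
$$Q=\sum_jq_j,\qquad q_j=\tfrac12(\Delta_j-1)^2(\Delta_j+2)+6\Delta_j(t_j-\bar y_j)^2.$$
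Notice that $q_j\ge(\Delta_j-1)^2$. Let $Q_T(u,v)$ be the infimum of $Q$ over staircases.

**Lemma 4.2.** *Fix $B$. For all sufficiently large $T$ and $|u|,|v|\le D$, we have $Q_T(u,v)\le C$. Moreover, every staircase with jumps at most $B$ satisfies, for $|z|\le1/4$,*
$$Q_T(u,v)\le Q_{T/2}(u,z)+Q_{T/2}(z,v)\le Q-\sum_{[y_{j-1},y_j]\subset[T/4,3T/4]}q_j+\frac{16}T.$$

**Proof.** For given heights, each $q_j$ is minimized by taking $t_j$ to be the projection of $\bar y_j$ onto $[0,T]$. These positions are ordered.

A height interval of length $l$ can be divided into $\lceil l\rceil$ equal jumps. The first terms of their $q_j$ sum to at most $3/(2\lceil l\rceil)$. Apply this to $[u,T+v]$. Only $O(D)$ midpoints lie outside $[0,T]$, each within distance $D$, so $Q_T(u,v)\le C$.

The first displayed inequality follows by concatenation. For the second, choose existing heights $y\in[T/4-B,T/4]$ and $y'\in[3T/4,3T/4+B]$. Replace the heights between them by equal divisions of $[y,T/2+z]$ and $[T/2+z,y']$, and use the optimal positions. The new jumps cost at most $16/T$ in total. The new staircase has value $T/2+z$ at $T/2$, and we split it there. □

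Let $\bar h$ be the staircase formed from the fewest largest atoms that carry a fraction at least $1-n^{-6}$ of $H(J)$, rescaled to total mass $H(J)$. Its jumps include all heavy atoms of $J$. Replacing $h$ by $\bar h$ changes $\ell_J$ by $o(1)$.

**Lemma 4.3.** *There is $T_0$ such that, for $T_0\le T\le2\Lambda$, $|u|,|v|\le D$, $B\ge1$ and $q\ge0$,*
$$\log Z_J\ge-\tfrac\Lambda3\{\Gamma+Q_T(u,v)\}-C(\Lambda\Omega+T\log\Lambda), \tag{4.3}$$
$$\log Z_J\{\sup|e|\le B,\ Q(\bar h)\ge q\}\le-\tfrac\Lambda3(\Gamma+q)+C\{B\Lambda\Omega+(T+q)\log\Lambda\}. \tag{4.4}$$

**Proof.** The base measure of $J$ has mass $m\le CT\delta$.

Choose a staircase with optimal positions and $Q\le Q_T(u,v)+1/\Lambda$. Since $Q\le C$, it has $k\le CT$ jumps, all of bounded size, and its error $e$ is bounded. Apply Lemma A.1(b) with $\varepsilon=\Lambda^{-5}$ and with subintervals of $J$ of length $s/\Lambda$ adjacent to the jump positions.

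The resulting event has prior probability at least $n^{-(k-1)/3}e^{-CT\log\Lambda}$. On it, $\sup|e|\le C$, and $\int e^2$ exceeds its value for the chosen staircase by at most $CT/\Lambda$. Lemma 4.1 and (4.2) give (4.3).

By Lemma A.1(a), the prior probability that $\bar h$ has $k$ jumps is at most
$$\frac{(6m\Lambda)^{k-1}}{(k-1)!}\le\frac{\exp\{-\frac\Lambda3(1-\varepsilon_n)(k-1)\}}{(k-1)!},\qquad\varepsilon_n=\frac{9\log\Lambda}\Lambda.$$
If also $Q(\bar h)\ge q$, then $6\int(\bar h-t)^2\ge(\Gamma+q-k+1)_+$ by (4.2). Apply Lemma 4.1, use
$$(1-\varepsilon_n)(k-1)+(\Gamma+q-k+1)_+\ge(1-\varepsilon_n)(\Gamma+q),$$
and sum over $k$. □

We need three consequences of these bounds.

**Proposition 4.1.**

(i) *With $\Pi_\theta$-probability at least $1-2n^{-12}$, the heavy atoms carry all but $n^{-4}$ of the mass in $\mathcal I$, and*
$$\sum_{x\in\mathcal I\ \mathrm{heavy}}\Big|\frac{H\{x\}}{\sigma(x)}-1\Big|\le CK\Lambda^{-1/5}. \tag{4.5}$$

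(ii) *For $0<\eta<1/4$, there are an even integer $T$ and $\omega_*>0$ with the following property. In a window of $T$ cells, all with $\omega_j\le\omega_*$, with $\Pi_\theta$-probability at least $1-n^{-\eta^2/30}$, every jump of $\bar h$ with $|t_j-T/2|\le2$ satisfies*
$$|\Delta_j-1|\le\eta/2,\qquad|t_j-\bar y_j|\le1/8.$$

(iii) *For $\varepsilon>0$, there are an even integer $T'$ and $\omega_*'>0$ with the following property. In a window of $T'$ cells, all with $\omega_j\le\omega_*'$, the posterior density of $e(T'/2)$ given $u,v\in[-D,D]$ is at least $n^{-\varepsilon}$ on $[-1/4,1/4]$.*

**Proof.** (i) Divide $\mathcal I$ into windows of between $\Lambda$ and $2\Lambda$ cells. Use Lemma 4.3 with $B=D$ and $q=Q_T(u,v)+C'(\Omega+\log\Lambda)$. For large $C'$, the conditional posterior probability of the event in (4.4) is at most $n^{-14}$.

By Proposition 3.1 and the definition of $\mathcal E_n$, with the stated probability the sum of $(\Delta_j-1)^2$ over all windows is at most $CK\Lambda^{-2/5}$. Since $\sum\Delta_j\le CK$, there are at most $CK$ jumps. The Cauchy–Schwarz inequality gives (4.5), because $H\{x\}/\sigma(x)=\Delta_j\{1+O(n^{-\gamma/4})\}$ at a jump. The mass outside heavy atoms is at most $n^{-6}+CKn^{-5}$.

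(ii) A jump violating either inequality has $q_j\ge\eta^2/4$. If $\sup|e|\le D$ and $T$ is large, its heights lie in $[T/4,3T/4]$. Lemma 4.2 then gives $Q(\bar h)\ge Q_T(u,v)+\eta^2/8$. By Lemma 4.3, the probability of such a jump is at most
$$n^{-12}+\exp\{-\Lambda\eta^2/24+CT(\Lambda\omega_*+\log\Lambda)\}.$$
Choose $\omega_*$ sufficiently small.

(iii) Split $J$ at its midpoint into windows $J_1,J_2$ with the same scale $s$. Under the prior, $H(J_1)/H(J)$ is beta distributed with both parameters of order $\delta$. Thus, for fixed large $T'$, the conditional prior density of $z=e(T'/2)$ is at least $cn^{-1/3}$ on $[-1/4,1/4]$. The posterior density is this density times $Z_{J_1}Z_{J_2}/Z_J$.

Apply (4.3) to both halves, and (4.4) to $J$ with $B=T'+D$ and $q=Q_{T'}(u,v)$. The constants satisfy $\Gamma_1+\Gamma_2=\Gamma-1$, which cancels the factor $n^{-1/3}$. Lemma 4.2, applied to near-minimizers, gives
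$$Q_{T'/2}(u,z)+Q_{T'/2}(z,v)\le Q_{T'}(u,v)+16/T'.$$
The logarithm of the density is therefore at least $-6\Lambda/T'-CT'^2\omega_*'\Lambda-O(\log\Lambda)$. Choose $T'$ large and then $\omega_*'$ small. □

**Proof of Theorem 2.2(i).** On the events in Propositions 3.1 and 4.1(i),
$$X(\psi)=\int_{\mathcal I}\frac\psi\sigma\,dH+O(K\Lambda^{-1/5})=\int_{p_0}^{p_1}\frac\psi\sigma\,dx+o(K).$$
The second equality uses the uniform bound on $H(x)-x$ and the equicontinuity of the functions $\delta\psi/\sigma$. The exceptional events contribute $O(n^{-7})$ to the mean. Now use (3.7) and return to the original dose scale. □

## 5. A variance inequality for chains

The result of this section does not involve the regression model. Let $0<\eta\le1/4$ and $\lambda\ge1$. Let $W(x,y)$ be a bounded measurable kernel on an interval, positive when $|y-x-1|\le\eta$ and zero otherwise. Suppose that
$$W(x,y')W(x',y)\le\lambda\,W(x,y)W(x',y')\qquad(x<x',\ y<y'). \tag{5.1}$$
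For $\lambda=1$, this is total positivity of order two, which classically implies stochastic monotonicity (Karlin 1968). We show that the loss caused by $\lambda>1$ does not accumulate along the chain.

The *bridge from $a$ to $b$* is the sequence $a=y_0<\dots<y_k=b$, of random length $k$, with law proportional to
$$\prod_{j=1}^kW(y_{j-1},y_j)\,dy_1\cdots dy_{k-1}.$$
Let $\mathcal Z(a,b)$ be the total mass, summed over $k$. Call $(a,b)$ admissible if $\mathcal Z(a,b)>0$, and then put $\nu(a,b)=Ek$. Set $\mathcal Z(b,b)=1$ and $\nu(b,b)=0$. Every pair with $b-a\ge2/\eta$ is admissible.

**Lemma 5.1.** *For admissible pairs,*
$$|\nu(a,b)-\nu(a',b)|\le\lambda+1+2|a-a'|, \tag{5.2}$$
*and likewise in the second argument. Every bridge satisfies*
$$\operatorname{var}k\le12\lambda\,E\sum_{j=1}^k|y_j-y_{j-1}-1|. \tag{5.3}$$

**Proof.** Fix $b$ and write $f(x)=\nu(x,b)$ for admissible $x$. The bridge is a Markov chain stopped at $b$. Its transition density, with respect to Lebesgue measure plus a unit mass at $b$, is
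$$p_x(y)=W(x,y)\mathcal Z(y,b)/\mathcal Z(x,b).$$
We prove
$$f(y')-f(y)\le\lambda\qquad(y<y') \tag{5.4}$$
by backward induction on $y$, in steps of $1-\eta$. It is vacuous for $y>b-(1-\eta)$.

Suppose that (5.4) holds for $y\ge y^\circ$. Running the chain from such a $y$ until it first reaches or passes $y'$ gives
$$f(y)-f(y')\le\lambda+\lceil(y'-y)/(1-\eta)\rceil. \tag{5.5}$$
Take $y^\circ-(1-\eta)\le x<x'$. The case $x'=b$ is immediate. Otherwise put $A=p_x(y)p_{x'}(y')$ and $B=p_x(y')p_{x'}(y)$. Then
$$f(x')-f(x)=\iint_{y<y'}(A-B)\{f(y')-f(y)\},\qquad\iint_{y<y'}(A+B)\le1,$$
and $B\le\lambda A$ by (5.1).

Where $A\ge B$, the integrand is at most $\lambda(A+B)$ by (5.4). Where $B>A$, both are positive, so $y'-y\le2\eta\le1-\eta$. By (5.5), the integrand is then at most
$$(B-A)(\lambda+1)\le\lambda(B-A)+\lambda A\le\lambda(A+B).$$
This completes the induction. Inequalities (5.4) and (5.5) give (5.2), and reflection gives the statement for the second argument.

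Put $\Phi(y,y')=\nu(a,y)+1+\nu(y',b)$. The product form of the law implies, for bounded $\varphi$,
$$E\Big[k\sum_j\varphi(y_{j-1},y_j)\Big]=E\sum_j\varphi(y_{j-1},y_j)\Phi(y_{j-1},y_j). \tag{5.6}$$
Fix a possible jump $(y,y')$. Exactly one jump $(\tilde y,\tilde y')$ of the bridge satisfies $\tilde y\le y<\tilde y'$. Thus (5.6) gives $Ek=E\Phi(\tilde y,\tilde y')$. Since $|y-\tilde y|$ and $|y'-\tilde y'|$ are at most $2$, (5.2) gives
$$|\Phi(y,y')-Ek|\le2(\lambda+5)\le12\lambda.$$
Finally, $k-(b-a)=\sum_j\{1-(y_j-y_{j-1})\}$. Another use of (5.6) gives
$$\operatorname{var}k=E\sum_j\{1-(y_j-y_{j-1})\}\{\Phi(y_{j-1},y_j)-Ek\},$$
which proves (5.3). □

## 6. Variance of sums over clusters

Take $\eta=1/400$, and let $T,\omega_*$ be as in Proposition 4.1(ii). We may decrease $\omega_*$, and we take it small enough for the proof of Lemma 6.2.

By (3.1), there is $c_0\in(0,\eta^2/30)$ such that, with probability tending to one, at most $Kn^{-c_0}$ cells have $\omega_j>\omega_*$. Put
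$$\varepsilon=\min(c_0/10,\gamma/50),\qquad L=\lceil n^{2\varepsilon}\rceil,$$
and take $T',\omega_*'$ from Proposition 4.1(iii).

Divide $(z_{2j_0},z_{K-2j_0}]$ into *blocks* of between $L$ and $2L$ cells. Each block is a window. By independence, (3.1) and Hoeffding's inequality, with probability tending to one every block contains at least $L/(4T')$ disjoint windows to which Proposition 4.1(iii) applies. We add both of these properties to $\mathcal E_n$.

For a block $B$, let $X_B$ be the sum of $\psi$ over its heavy atoms if there are at most $2L\Lambda^3$ of them, and zero otherwise. Proposition 3.1 gives
$$E_\theta\Big\{X(\psi)-\sum_BX_B\Big\}^2\le C\Lambda^8. \tag{6.1}$$

**Lemma 6.1.** $\operatorname{var}_\theta\sum_BX_B\le3\sum_B\operatorname{var}_\theta X_B+1.$

**Proof.** Between two non-adjacent blocks there are at least $L/(4T')$ disjoint windows covered by Proposition 4.1(iii). In such a window, call a starting value $u$ safe if $|u|\le D$ and $\Pi_\theta(|v|\le D\mid u)\ge1/2$. By Proposition 3.1, the starting value is unsafe with probability at most $3n^{-12}$. From all safe values, the transition laws to the midpoint share a component of mass $n^{-\varepsilon}/4$.

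Run two posterior copies of $H$ independently through the left block. In each of $\lceil L/(4T')\rceil$ such windows, try to couple them through the common component, and keep them equal after a success. The second copy remains independent of the first copy's path through the left block. The probability that they have not met before the right block is at most
$$(1-n^{-\varepsilon}/4)^{L/(4T')}+CLn^{-12}\le n^{-11}.$$
Since $|X_B|\le n$, the covariance of the two blocks is at most $2n^{-9}$ in absolute value. Use the Cauchy–Schwarz inequality for adjacent blocks. □

Call a block *quiet* if $\omega_j\le\omega_*$ on its cells and on the $T$ cells to either side. There are at most $3Kn^{-c_0}$ other blocks.

In a quiet block $B$ of $T_B$ cells, use the window coordinates of Section 4. Let $\mathcal R_B$ be the following event: $|u|,|v|\le D$, and finitely many atoms carry a fraction at least $1-n^{-5}$ of $H(B)$ and form, after rescaling to total mass $H(B)$, a staircase with
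$$|\Delta_j-1|\le\eta,\qquad|t_j-\bar y_j|\le1/4\qquad\text{for all }j. \tag{6.2}$$
These atoms are exactly the heavy atoms in $B$.

Apply Proposition 4.1(ii) to a window centred at the right endpoint of each cell of $B$. The mass omitted from $B$ is at most $CLT\delta n^{-6}$, whereas $H(B)\ge cL\delta$. The scales of these windows differ from that of $B$ by factors $1+o(1)$. Hence
$$\Pi_\theta(\mathcal R_B^c)\le CLn^{-c_0}. \tag{6.3}$$

Let $a_\theta(t)$ be the density of $A_\theta$ in the coordinate $t$, so that $c\delta\le a_\theta(t)\le C\delta$. Put
$$f_y(t)=2\Lambda\{t^2-2yt+2S(t)\}.$$
Combine Lemma A.1(c), Lemma 4.1 and (4.1), and integrate the noise term by parts. Given $u,v$ and $\mathcal R_B$, the posterior density of the staircase, over all $k$, is proportional to
$$\{1+o(1)\}\prod_{j=1}^k\Delta_j^{-1}a_\theta(t_j)\exp\{-\Delta_jf_{\bar y_j}(t_j)\}$$
on the set (6.2). The $o(1)$ is uniform. The terms $y_j^3-y_{j-1}^3$ have telescoped into the constant.

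Condition (6.2) forces $y_{j-1}<t_j<y_j$, so the positions are automatically ordered. Condition also on the first and last jumps, and integrate out the other positions. Up to a uniform factor $1+o(1)$, the heights $y_1,\dots,y_{k-1}$ then form a bridge with kernel
$$W(x,y)=\frac{1\{|\Delta-1|\le\eta\}}\Delta\int_{|t-\bar y|\le1/4}e^{-\Delta f_{\bar y}(t)}a_\theta(t)\,dt, \tag{6.4}$$
where $\Delta=y-x$ and $\bar y=(x+y)/2$. Its endpoints lie in $(0,D+2]$ and $[T_B-D-2,T_B)$.

**Lemma 6.2.** *If $\omega_*$ is sufficiently small, then in every quiet block the kernel (6.4) satisfies (5.1) on $(0,T_B)$ with $\lambda=\Lambda^{1/10}$.*

**Proof.** Assume that the left side of (5.1) is positive. Then $x<x'<y<y'$, all four jump sizes are within $\eta$ of $1$, and all four midpoints are within $\eta$ of $y^\circ=(x'+y)/2$. Let $I=[y^\circ-1/2,y^\circ+1/2]$, extending the partial sums $S$ to the neighbouring cells if necessary.

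On $I$, the oscillation of $S$ is at most $C\omega_*$. Up to an additive constant, therefore,
$$f_{\bar y}(t)=2\Lambda(t-\bar y)^2+O(\Lambda\omega_*).$$
For small $\omega_*$, the integral of $e^{-\Delta f_{\bar y}}$ over $I\cap\{|t-\bar y|>1/4\}$ is smaller than its integral over $\{|t-\bar y|\le1/8\}$. For each of the four pairs it follows that
$$\log W=\log\delta+\log\int_Ie^{-\Delta f_{\bar y}}+O(1). \tag{6.5}$$

By (3.2), $f_{\bar y}$ oscillates by at most $C$ on each subinterval of $I$ of length $\Lambda^{-2}$. Thus the convex function
$$\chi(b)=\log\int_I\exp\{-b(f_{\bar y}-\inf_If_{\bar y})\}$$
takes values in $[-3\log\Lambda,0]$ for $0\le b\le2$. Its Lipschitz constant on $[1/2,3/2]$ is at most $6\log\Lambda$. Writing $\phi(z)=\log\int_Ie^{-f_z}$, we obtain
$$\Big|\log\int_Ie^{-\Delta f_{\bar y}}-\Delta\phi(\bar y)\Big|=|\chi(\Delta)-\Delta\chi(1)|\le9\eta\log\Lambda. \tag{6.6}$$

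The function $\phi$ is smooth and convex, because $f_z$ is affine in $z$. For $x<y$,
$$\frac{\partial^2}{\partial x\,\partial y}\Big\{(y-x)\phi\Big(\frac{x+y}2\Big)\Big\}=\frac{y-x}4\phi''\Big(\frac{x+y}2\Big)\ge0.$$
Hence $\exp\{\Delta\phi(\bar y)\}$ satisfies the required inequality with constant one. By (6.5) and (6.6), $W$ satisfies it with constant $C\Lambda^{36\eta}\le\Lambda^{1/10}$. □

**Proof of Theorem 2.2(ii).** Let $B$ be quiet, with left endpoint $p$. On $\mathcal R_B$, the Lipschitz property gives
$$X_B=\psi(p)k+O(L^2\delta)=\psi(p)k+o(1).$$
By (5.2), the mean length of the bridge varies by at most $C\lambda$ over its possible endpoints. By (5.3), its conditional variance is at most $12\lambda$ times the conditional mean of $\sum|\Delta_j-1|$.

Centre $X_B$ at $\psi(p)$ times any one of these mean lengths. The factor $1+o(1)$ in the density changes expectations of non-negative quantities by a bounded factor. Using (6.3) on $\mathcal R_B^c$, we get
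$$\operatorname{var}_\theta X_B\le C\lambda\,E_\theta\Big[1_{\mathcal R_B}\sum_j|\Delta_j-1|\Big]+C\lambda^2+CL^3\Lambda^6n^{-c_0}.$$

By (4.5), the expectations on the right sum over quiet blocks to at most $CK\Lambda^{-1/5}$. Each other block has variance at most $CL^2\Lambda^6$. Therefore
$$\sum_B\operatorname{var}_\theta X_B\le CK\{\lambda\Lambda^{-1/5}+\lambda^2/L+L^2\Lambda^6n^{-c_0}\}\le CK\Lambda^{-1/10}.$$
Combine this with Lemma 6.1, (6.1) and (3.7). The event $\mathcal E_n$ does not depend on $\theta\in\Theta$ or on $\psi$, so the bound is uniform. □

## 7. Priors without compact support

**Proposition 7.1.** *Under Assumptions A–C, for every prior $\mu$ there is a compact subset of $\mathbb R\times(0,\infty)$ whose posterior probability tends to one in probability.*

**Proof.** Choose a compact $\Theta_0$ with $\mu(\Theta_0)>0$. By (3.5), applied to the whole line, the ratio of the marginal likelihood to the true likelihood is at least $e^{-C_1K\Lambda}$ on $\mathcal E_n$.

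Under the prior, the number $N(1)$ of clusters is a sum of independent Bernoulli variables with means $M/(M+i-1)$, whatever $\theta$ is (Korwar and Hollander 1973). Its probability of exceeding $C_2K$ is therefore at most $e^{-C_2K\Lambda/4}$. For any event, the posterior numerator divided by the true likelihood has $P_0$-mean equal to the prior probability of the event. So, for large $C_2$, the posterior probability of $N(1)\le C_2K$ tends to one.

Next let $J$ be the first or last third of the cells. Divide it into at least $K/(5l)$ groups of $l$ consecutive cells, where $l$ is a large constant. Given the tolerances, the mass of $H$ outside the clusters has a $\mathrm{Beta}(M,n)$ law. It is at most $\delta$ with probability tending to one.

Suppose that this holds and that $J$ contains at most $K/(10l)$ clusters. Then $H$ increases by at most $\delta$ on each of at least $K/(10l)$ groups. Each such group contributes at least $cl^3$ to $\sum_{0<j<K}e_j^2$. By (3.4), the log-likelihood ratio is at most $(C-cl^2)K\Lambda$. For large $l$, this event has posterior probability tending to zero.

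Thus, with posterior probability tending to one, there are at most $C_2K$ clusters, with at least $cK$ in each of two intervals separated by a fixed distance. Return to the original dose scale. For $t,t'$ in these two intervals,
$$|\alpha+\beta t|+|\alpha+\beta t'|\ge c(|\alpha|+\beta).$$
Let $N_0\in[cK,C_2K]$ be the number of clusters in $(0,1]$. Since $\log g(u)\le C-c|u|$,
$$K^{-1}\sum_j\log g_\theta(\xi_j^*)\le C+(N_0/K)\log\beta-c(|\alpha|+\beta).$$
The right side tends uniformly to $-\infty$ as $\theta$ leaves compact sets, while the left side is bounded below on $\Theta_0$. Given the partition and the clusters, with the tails collapsed, the posterior of $\theta$ is proportional to $\prod_jg_\theta(\xi_j^*)\,\mu(d\theta)$. Its mass outside a sufficiently large fixed compact set is therefore at most $e^{-K}/\mu(\Theta_0)$. □

## 8. Stochastic regressor

Suppose that the doses are independent with a positive Hölder continuous density $w$ on $[0,1]$, and that their distribution is a priori independent of $(F,\theta)$. The posterior is then the same as for fixed doses.

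By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost every dose sequence satisfies Assumption A for every $\gamma<1/6$. Conditioning on the doses and using dominated convergence shows that Theorems 2.1 and 2.2 and Corollary 2.1 hold under the joint law of doses and responses.

## Appendix

Let $P$ be a Dirichlet process on an interval, with non-atomic base measure $A$ of total mass $m\le M$. Let $\kappa(P)$ be the smallest number of atoms that carry mass at least $1-n^{-6}$.

**Lemma A.1.**

(a) *For each integer $k\ge0$, $\Pr\{\kappa(P)>k\}\le(6m\log n)^k/k!$.*

(b) *Let $(\pi_1,\dots,\pi_k)$ be a probability vector, let $A(C_j)\ge a$ for $1\le j\le k$, and let $0<\varepsilon<1$. With probability at least*
$$m^{-1}\varepsilon^M\{a\varepsilon/(M+k)\}^k,$$
*there are $\tau_j\in C_j$ such that $P$ is within total variation distance $2k\varepsilon$ of $\sum_j\pi_j\delta_{\tau_j}$.*

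(c) *Consider sets of $k$ atoms with total mass at least $1-\varepsilon$. Record their positions $t_1<\dots<t_k$ and their weights $\pi_j$, normalized to sum to one. The mean measure of these records is*
$$C(m,\varepsilon)\prod_{j=1}^k\frac{A(dt_j)}{\pi_j}\,d\pi_1\cdots d\pi_{k-1},$$
*where $C(m,\varepsilon)$ does not depend on $k$. On any region in which at most one record can occur, this mean measure gives its probability law.*

**Proof.** By Sethuraman (1994), $P=\sum_j(R_{j-1}-R_j)\delta_{\tau_j}$, where $R_0=1$, the ratios $R_j/R_{j-1}$ are $\mathrm{Beta}(m,1)$, the $\tau_j$ have law $A/m$, and all are independent. Since $-m\log R_k$ is $\mathrm{Gamma}(k,1)$, part (a) follows.

The density of $(R_1,\dots,R_k)$ is $m^kR_k^{m-1}/\prod_{j<k}R_j\ge m^kR_k^{m-1}$. Integrate over
$$R_j=(1-\varepsilon)\sum_{i>j}\pi_i+\varepsilon y_j,\qquad1>y_1>\dots>y_k>0.$$
This event has probability at least $m^k\varepsilon^{k+m-1}/\{m(m+1)\cdots(m+k-1)\}$. Multiplying by $(a/m)^k$ for the positions proves (b).

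The $k$th factorial moment density of the atom masses of $P$ is
$$m^k(w_1\cdots w_k)^{-1}\Big(1-\sum_jw_j\Big)^{m-1}$$
(Watterson 1976). The positions are independent marks with law $A/m$. Substituting $w_j=(1-R)\pi_j$ gives (c), with
$$C(m,\varepsilon)=\int_0^\varepsilon R^{m-1}(1-R)^{-1}\,dR.\qquad\square$$

**Lemma A.2.** *Under $\Pi_\theta$, the number of points that are either clusters or heavy atoms, but not both, has second moment at most $C(\log n)^2$.*

**Proof.** Given the tolerances, $H$ is Dirichlet with base measure $A_\theta+\sum_i\delta_{\xi_i}$. The mass of each cluster is stochastically at least a $\mathrm{Beta}(1,M+n-1)$ variable. Hence the probability that some cluster is not heavy is $O(n^{-3})$, and there are at most $n$ clusters.

The normalized restriction $P$ of $H$ to the complement of the clusters is Dirichlet with base measure $A_\theta$. At most $\kappa(P)$ heavy atoms lie there, and $E\kappa(P)^2\le C(\log n)^2$ by Lemma A.1(a). □

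## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (2003) Posterior consistency for semi-parametric regression problems. *Bernoulli*, **9**, 291–312.

Antoniak, C.E. (1974) Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.*, **2**, 1152–1174.

Coram, M. and Lalley, S.P. (2006) Consistency of Bayes estimators of a binary regression function. *Ann. Statist.*, **34**, 1233–1269.

Diaconis, P. and Freedman, D. (1986) On inconsistent Bayes estimates of location. *Ann. Statist.*, **14**, 68–87.

Ferguson, T.S. (1973) A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

Gelfand, A.E. and Kuo, L. (1991) Nonparametric Bayesian bioassay including ordered polytomous response. *Biometrika*, **78**, 657–666.

Ghosal, S. and van der Vaart, A.W. (2007) Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, **35**, 192–223.

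Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Karlin, S. (1968) *Total Positivity*, Vol. I. Stanford, CA: Stanford University Press.

Korwar, R.M. and Hollander, M. (1973) Contributions to the theory of Dirichlet processes. *Ann. Probab.*, **1**, 705–711.

Moon, H.R. and Schorfheide, F. (2012) Bayesian and frequentist inference in partially identified models. *Econometrica*, **80**, 755–782.

Mouchart, M., Rolin, J.-M. and Scheihing, E. (1998) Bayesian identification of semi-parametric binary response models. Working paper, Université catholique de Louvain.

Newton, M.A., Czado, C. and Chappell, R. (1996) Bayesian inference for semiparametric binary regression. *J. Amer. Statist. Assoc.*, **91**, 142–153.

Panter, P.F. and Dite, W. (1951) Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE*, **39**, 44–48.

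Poirier, D.J. (1998) Revising beliefs in nonidentified models. *Econometric Theory*, **14**, 483–509.

Ramsey, F.L. (1972) A Bayesian approach to bioassay. *Biometrics*, **28**, 841–858.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statist. Sinica*, **4**, 639–650.

Watterson, G.A. (1976) The stationary distribution of the infinitely-many neutral alleles diffusion model. *J. Appl. Probab.*, **13**, 639–651.
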